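# Instance-Optimal Dimension Reduction in Kernel Spaces from Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni and Indyk showed that a locality-sensitive hash family for a kernel $K$ yields a feature map with additive error $2\epsilon$ and failure probability $\delta$. Its dimension and its number of hash evaluations are both $O(\epsilon^{-2}\log\frac1\delta)$. We improve both bounds under the same hypothesis.

We define a parameter $\kappa\le\lceil\epsilon^{-2}\rceil$ from the Kolmogorov widths of $K$, and reduce the dimension to $O(\kappa\log\frac1\delta)$. For *every* kernel, dimension $\Omega(\min\{\kappa,1/\delta\})$ is necessary. If some coordinates may enter the scalar product with a minus sign, the number of hash evaluations also drops, to $O(\epsilon^{-1}\sqrt\kappa\log\frac\kappa\delta)$. This is optimal in terms of $\kappa$ when $\delta\le1/\kappa$. Finally, every kernel with covering exponent $v$ has a map of dimension $O(\epsilon^{-2v/(v+2)})$ that is correct on all pairs at once, and this is tight.

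## 1 Introduction

A kernel $K$ on a data space $\mathcal S$ is a scalar product $K(x,y)=\phi(x)\cdot\phi(y)$ in a Hilbert space that is usually too large to work in. A standard remedy is a randomized map $F:\mathcal S\to\mathbb R^k$, chosen before seeing the data, with $F(x)\cdot F(y)\approx K(x,y)$. Linear algorithms can then be run on the vectors $F(x)$, at a cost governed by $k$.

Andoni and Indyk [3, Lemma 2.2], generalizing a construction of Rahimi and Recht [22], obtain such a map from any hash family whose collision probabilities approximate $K$. They draw $k=O(\epsilon^{-2}\log\frac1\delta)$ hash functions and encode each value by a random sign. This bound is the same for all kernels. We ask what dimension a *given* kernel requires, and whether hashing can attain it.

**Related work.** The factor $\epsilon^{-2}$ remains in the best general-purpose constructions. Mahabadi, Silwal and Wagner [18] compute about $\epsilon^{-2}$ features for radial kernels in near-linear time. Using Alon's rank bound [1], they show that this many are needed for the Gaussian kernel on all of $\mathbb R^d$. Other work supplies new hash families [10], or studies spectral [15] and relative-error [5] guarantees.

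Smaller dimensions are known for special kernels on bounded domains. Quadrature handles smooth shift-invariant kernels [6]. Sparse trigonometric approximation [7] handles non-smooth ones, with coefficients of both signs, and the exponents in our shift-invariant examples are familiar from that theory. For the geodesic kernel on the sphere $\mathbb S^d$, Bilyk and Lacey [4] show that the optimal number of hyperplane hash functions is $\epsilon^{-2d/(d+1)}$, up to logarithms.

**Our contribution.** We prove the following.

1. For every kernel with a hash family, the factor $\epsilon^{-2}$ in the dimension can be replaced by $\kappa$. For signed maps, the same factor in the number of hash evaluations can be replaced by $\sqrt\kappa/\epsilon$, up to $\log\kappa$ (Theorem 2.4).
2. For each individual kernel and $\delta\le1/\kappa$, this dimension is within $O(\log\frac1\delta)$ of the best achievable by any method. The number of evaluations is optimal among bounds in terms of $\kappa$ (Theorem 2.5).
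3. Under a covering condition alone, both the failure probability and the logarithm disappear (Theorem 2.7). For the geodesic kernel this gives dimension $O(d\,\epsilon^{-2d/(d+2)})$, a smaller power of $1/\epsilon$ than any choice of hyperplanes achieves.
4. For the Laplacian, near-Gaussian and geodesic kernels of [3], on a cube or sphere of fixed dimension, we determine the optimal dimension for all $\epsilon$ and $\delta$, up to powers of $\log\frac1\epsilon$ (Section 2.4).

When $\kappa=\Theta(\epsilon^{-2})$, as for the Laplacian kernel on all of $\mathbb R^d$, we gain nothing, and our lower bound explains why. The general construction needs a one-time search over $\mathcal S$, and it spends more arithmetic per point than [3]. For the kernels in item 4 we also give direct maps that are faster than those of [3].

Several ideas come from earlier work. Keeping a dominant subspace and sketching the remainder is the principle of Hutch++ [20]. We select landmarks by maximal volume [9], which Neumayer and Ullrich [21] recently showed to match Kolmogorov widths up to constants. Takhanov [23] studies these widths as a measure of intrinsic dimension. Reducing dimension in constant-factor steps appears in Alon and Klartag [2], and Jain [13] proved the sharp Johnson–Lindenstrauss bound for finite sets. Our Lemma 2.6 is a tool in that spirit. Its proof adapts partial coloring [17, 16], and we combine it with chaining as in [19].

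## 2 Optimal Kernel Maps from LSH families

Throughout, kernels are positive semidefinite with $K(x,x)\le1$, and $0<\epsilon<1$. Constants in Sections 2.1–2.3 are absolute.

### 2.1 Definition

As in [3], a distribution $\mathcal H$ over functions on $\mathcal S$ is a family of *$\epsilon$-approximate $K$-kernel hash functions (KHF)* if $|\Pr_h[h(x)=h(y)]-K(x,y)|\le\epsilon$ for all $x,y$.

**Definition 2.1.** *An $(\epsilon,\delta)$-map of dimension $k\ge1$ is a randomized map $F:\mathcal S\to\mathbb R^k$ such that, for all $x,y$,*
$$\Pr\big[\,|F(x)\cdot F(y)-K(x,y)|>\epsilon\,\big]\le\delta .$$
*The least such dimension is $k^*(\epsilon,\delta)$. A* signed *map uses $F(x)\cdot JF(y)$ instead, for a fixed diagonal matrix $J$ with diagonal entries $\pm1$.*

Signed maps serve equally well for evaluating a classifier: $\sum_i\alpha_iK(x,x_i)$ is approximated by $F(x)\cdot\sum_i\alpha_iJF(x_i)$.

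To motivate our parameter, suppose that all $\phi(x)$ lie within squared distance $w$ of an $m$-dimensional subspace. Keeping that subspace and projecting the remainder onto $m$ random directions gives an error of about $w/\sqrt m$.

**Definition 2.2.** *The squared Kolmogorov widths of $K$ are*
$$w_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal S}\ \operatorname{dist}(\phi(x),V)^2 ,$$
*where $V$ ranges over linear subspaces. For any $\epsilon>0$, let $\kappa=\kappa(\epsilon)=\min\{m\ge1: w_m\le\epsilon\sqrt m\}$.*

The widths do not depend on the choice of $\phi$. They are non-increasing and at most $1$. Hence
$$\kappa(\epsilon)\le\lceil\epsilon^{-2}\rceil,\qquad \kappa(\epsilon)\le t^2\kappa(t\epsilon)\quad\text{for integers }t\ge1. \tag{1}$$
In particular, changing $\epsilon$ by a constant factor changes $\kappa$ by at most a constant factor.

### 2.2 Kernel maps from landmarks and hash functions

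The upper and lower bounds on the dimension come from one dichotomy. Tuples of points may contain repetitions.

**Lemma 2.3.** *For every kernel, every $n\ge1$ and every $\lambda>0$, at least one of the following holds.*

*(a) There are "landmarks" $z_1,\dots,z_n\in\mathcal S$ such that, for all $x\in\mathcal S$,*
$$\min_{c\in\mathbb R^n}\ \Big\|\phi(x)-\sum_ic_i\phi(z_i)\Big\|^2+\lambda\|c\|^2\le7\lambda .$$

*(b) There are $n+1$ points whose Gram matrix has more than $(n+1)/2$ eigenvalues exceeding $\lambda$.*

*Proof.* For a tuple $Z$ with Gram matrix $G_Z$, let $D(Z)=\det(I+G_Z/\lambda)$. On $n$-tuples, $1\le D\le(1+1/\lambda)^n$. Start from any $n$-tuple, and replace one point whenever this more than doubles $D$. After at most $n\log_2(1+1/\lambda)$ swaps we stop at a tuple $Z$.

Suppose the inequality in (a) fails for $Z$ at some $x$, and let $M=I+G_{(Z,x)}/\lambda$. Then
$$1/(M^{-1})_{n+1,n+1}=\min_c\ (-c,1)^TM(-c,1)>8 .$$
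By Cramer's rule, $(M^{-1})_{ii}\det M$ is the value of $D$ on $(Z,x)$ with its $i$-th point removed. The stopping rule therefore gives $(M^{-1})_{ii}\le2(M^{-1})_{n+1,n+1}$, so $\operatorname{tr}M^{-1}<(n+1)/4$. Each eigenvalue of $G_{(Z,x)}$ that is at most $\lambda$ contributes at least $1/2$ to this trace. This proves (b). □

We now state the main result. The idea is that the hash features of $x$ lie close to the span of the landmarks' features, so they can be compressed. For the same reason, most of them can be predicted instead of evaluated.

**Theorem 2.4.** *Let $\mathcal H$ be a family of $\epsilon$-approximate $K$-kernel hash functions, and let $0<\delta\le1/2$. For some $k=O(\kappa\log\frac1\delta)$ there are:*

*(i) a $(2\epsilon,\delta)$-map of dimension $k$ that evaluates $O(\epsilon^{-2}\log\frac1\delta)$ functions from $\mathcal H$ on its input;*

*(ii) a signed $(2\epsilon,\delta)$-map of dimension $k$ that evaluates $O(\epsilon^{-1}\sqrt\kappa\,\log\frac\kappa\delta)$ functions from $\mathcal H$ on its input.*

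*Both maps access the input only through these independently drawn functions, and use $O(k\epsilon^{-2}\log\frac\kappa\delta)$ further arithmetic operations.*

*Proof.* Set $n=4\kappa-1$, $\lambda=32\epsilon\sqrt\kappa$ and $\delta'=\delta/100$. Note that $n/\lambda\le\sqrt\kappa/(8\epsilon)\le\epsilon^{-2}$.

*Step 1: landmarks.* Let $P(x,y)=\Pr_h[h(x)=h(y)]$, which is itself a kernel. We show that alternative (b) of Lemma 2.3 is impossible for $P$.

Choose a subspace of dimension at most $\kappa$ within squared distance $2\epsilon\sqrt\kappa$ of all feature vectors of $K$. The $P$-Gram matrix of any $4\kappa$ points is then a sum $G_1+G_2+G_3$, where:

- $G_1$ has rank at most $\kappa$;
- $G_2\succeq0$ has trace at most $8\epsilon\kappa^{3/2}$, so at most $\kappa/2$ of its eigenvalues exceed $\lambda/2$;
- $G_3$, the matrix of $P-K$, has Frobenius norm at most $4\kappa\epsilon$, so at most $\kappa/16$ of its eigenvalues exceed $\lambda/2$.

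By Weyl's inequalities, fewer than $2\kappa$ eigenvalues of the sum exceed $\lambda$. So the swap procedure, run for $P$, returns landmarks $Z=(z_1,\dots,z_n)$ satisfying (a).

As in [3], a *feature* is a function $f=E\circ h$, where $h\sim\mathcal H$ and $E$ assigns independent random signs to hash values. Then $\mathbb E f(x)f(y)=P(x,y)$. Write $f(Z)=(f(z_1),\dots,f(z_n))$ and
$$\Lambda_x(c)=\mathbb E\big(f(x)-c\cdot f(Z)\big)^2+\lambda\|c\|^2 .$$
Alternative (a) says that $\min_c\Lambda_x(c)\le7\lambda$ for all $x$. For every feature drawn below, $f(Z)$ is precomputed.

*Step 2: compression.* Fix $x,y$ and vectors $c(x),c(y)$ with $\Lambda_x(c(x)),\Lambda_y(c(y))\le24\lambda$. Draw $T\ge(n/\lambda)\ln\frac1{\delta'}$ fresh features $f_j$. Consider the true and the predicted feature vectors,
$$T^{-1/2}\big(f_j(x)\big)_{j\le T}\qquad\text{and}\qquad T^{-1/2}\big(\operatorname{sign}(c(x)\cdot f_j(Z))\big)_{j\le T},$$
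where $\operatorname{sign}0=1$. Let $u(x)$ be either of them, and define $u(y)$ in the same way. Let $Q$ be the orthogonal projection onto the span of the $n$ vectors $(f_j(z_i))_{j\le T}$. The sign of a real number is at least as close to that number as $f_j(x)$ is. So in both cases
$$\|(I-Q)u(x)\|^2\le\frac1T\sum_j\big(f_j(x)-c(x)\cdot f_j(Z)\big)^2 .$$

The summands are independent and have mean at most $24\lambda$. They are bounded by $(1+\|c(x)\|^2)(n+1)\le b:=25(n+1)$. For a variable $Y\in[0,b]$ we have $\mathbb Ee^{Y/b}\le e^{2\mathbb EY/b}$. Hence, with probability at least $1-\delta'$, the average is at most $48\lambda+\frac bT\ln\frac1{\delta'}=O(\lambda)$. The same holds for $y$.

Define the *compression* of $u$ by
$$\tilde u=\big(Qu,\ \Pi(I-Q)u\big).$$
Here $Qu$ is written in an orthonormal basis of the range of $Q$, padded to $n$ coordinates, and $\Pi$ is a normalized Gaussian matrix with $O(\gamma^{-2}\log\frac1{\delta'})$ rows. By the Johnson–Lindenstrauss lemma, $|\Pi p\cdot\Pi q-p\cdot q|\le\gamma\|p\|\|q\|$ with probability $1-\delta'$, for fixed $p,q$. Take $\gamma$ to be a small constant times $\epsilon/\lambda$. Then $\tilde u$ has dimension $O(\kappa\log\frac1\delta)$, and with probability at least $1-3\delta'$,
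$$|\tilde u(x)\cdot\tilde u(y)-u(x)\cdot u(y)|\le\epsilon/10. \tag{2}$$

*Step 3: proof of (i).* Let $u$ be the true feature vector with $T=\Theta(\epsilon^{-2}\log\frac1\delta)$, and output $F=\tilde u$. The coefficients $c(x)$ are needed only in the analysis. By Hoeffding's inequality, $u(x)\cdot u(y)$ is within $\epsilon/10$ of $P(x,y)$ with probability $1-\delta'$. Now apply (2) and $|P-K|\le\epsilon$.

*Step 4: learning the coefficients.* For (ii), evaluate $T_1=\Theta(\epsilon^{-1}\sqrt\kappa\log\frac\kappa\delta)$ features on $x$. Let $\hat\Lambda_x$ be $\Lambda_x$ with the expectation replaced by the average over these features. Let $c(x)$ minimize $\hat\Lambda_x$. This is a ridge regression, so $c(x)$ is a precomputed $n\times T_1$ matrix times the observed values.

Put $\xi=(f(Z),f(x))$ and $\Sigma=\mathbb E\xi\xi^T+\lambda I$. The positive semidefinite matrix $\Sigma^{-1/2}(\xi\xi^T+\lambda I)\Sigma^{-1/2}$ has mean $I$ and norm at most $R=1+(n+1)/\lambda=O(\sqrt\kappa/\epsilon)$. By the matrix Chernoff bound [24], the average of $T_1$ independent copies has all eigenvalues in $[\frac12,\frac32]$, except with probability $2(n+1)e^{-T_1/(12R)}\le\delta'$. Evaluating the corresponding quadratic forms at $(-c,1)$ gives
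$$\tfrac12(\Lambda_x(c)+\lambda)\le\hat\Lambda_x(c)+\lambda\le\tfrac32(\Lambda_x(c)+\lambda)\quad\text{for all }c .$$
Therefore $\Lambda_x(c(x))+\lambda\le3(7\lambda+\lambda)=24\lambda$. Fix these features, and assume that this bound holds for both $x$ and $y$.

*Step 5: proof of (ii).* For a fresh feature $f$, let $g(x)=\operatorname{sign}(c(x)\cdot f(Z))$. If $g(x)\ne f(x)$, then $|f(x)-c(x)\cdot f(Z)|\ge1$. So this event has probability at most $24\lambda$. Form three vectors:

- $u_1(x)$, the predicted vector on $\Theta(\epsilon^{-2}\log\frac1\delta)$ fresh features;
- $u_2(x)$, the true vector on $T_2=\Theta(\epsilon^{-1}\sqrt\kappa\log\frac1\delta)$ further features;
- $u_3(x)$, the predicted vector on those same $T_2$ features.

Only $u_2$ requires hash evaluations on $x$. With probability $1-\delta'$, the product $u_1(x)\cdot u_1(y)$ is within $\epsilon/10$ of $\mathbb Eg(x)g(y)$.

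The difference $u_2(x)\cdot u_2(y)-u_3(x)\cdot u_3(y)$ averages $T_2$ independent copies of $f(x)f(y)-g(x)g(y)$. This variable is bounded by $2$ and is nonzero with probability at most $48\lambda$. By Bernstein's inequality, $O((\lambda/\epsilon^2+1/\epsilon)\log\frac1\delta)$ copies, and hence $T_2$ copies, bring the average within $\epsilon/10$ of $P(x,y)-\mathbb Eg(x)g(y)$ with probability $1-\delta'$.

Output $F=(\tilde u_1,\tilde u_2,\tilde u_3)$, and let $J$ negate the third block. Step 2 applies to each block. The total error relative to $P$ is at most $\epsilon/2$, and the failure probabilities sum to less than $\delta$. □

The landmarks depend only on $K$, $\mathcal H$ and $\epsilon$. Given $\kappa$ and the values of $P$, they are found with $O(\kappa\log\frac2\epsilon)$ swaps, each requiring one search over $\mathcal S$.

**Theorem 2.5.** *(i) For every kernel and every $\delta\in[0,1]$, each signed $(\epsilon,\delta)$-map, and in particular each ordinary one, has dimension $\Omega(\min\{\kappa,1/\delta\})$.*

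*(ii) Let $m$ be an integer with $576\le m\le\epsilon^{-2}$, and let $0<\delta\le1/16$. There is a kernel with $\kappa\le m$ and an exact KHF with the following property. Any signed $(2\epsilon,\delta)$-map that accesses its input only through $T$ independent draws from the family has $T=\Omega(\epsilon^{-1}\sqrt m\log\frac1\delta)$.*

*Proof.* (i) Let $N=\min\{\kappa(21\epsilon),\lfloor1/(8\delta)\rfloor\}$. By (1), it suffices to show that $k>N/8$ when $N\ge2$. Put $n=N-1$ and $\lambda=3\epsilon\sqrt n$. Since $n<\kappa(21\epsilon)$, we have $w_n>7\lambda$, which excludes alternative (a) of Lemma 2.3. So some $N$ points have a Gram matrix $G$ with more than $N/2$ eigenvalues above $\lambda$.

For some outcome of the map, at most $\delta N^2\le N/8$ entries of $G$ are estimated with error above $\epsilon$. Correcting these entries gives a matrix $B$ of rank at most $k+N/8$ that is entrywise within $\epsilon$ of $G$. If $k\le N/8$, the Eckart–Young theorem gives
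$$\epsilon^2N^2\ge\|G-B\|_F^2>\tfrac N4\lambda^2\ge\tfrac98\epsilon^2N^2,$$
a contradiction.

(ii) Let $\mathcal S=\{0,1\}^d$ with $d$ large, and let $a=\epsilon\sqrt m$. With probability $a$ the hash function is a random coordinate, and otherwise it is constant. Its collision kernel is $K(x,y)=1-a\|x-y\|_1/d$. This is the constant $1-a$ plus a kernel with diagonal $a$. Hence $w_1\le a$ and $\kappa\le m$.

Let $x=0$, and let $y$ have independent bits of mean $p\in\{\frac12,\frac12+6\epsilon/a\}$. For large $d$, the value $K(x,y)$ is within $\epsilon/2$ of $1-ap$ with probability $1-\delta$. So the map identifies $p$ with error probability at most $2\delta$.

On average the hash functions reveal at most $aT$ bits of $y$. The Kullback–Leibler divergence between the observations in the two cases is therefore $O(aT\cdot\epsilon^2/a^2)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $T=\Omega(a\epsilon^{-2}\ln\frac1{8\delta})$. □

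### 2.3 Kernel maps that never fail

Applying a union bound over a net to Theorem 2.4 costs a logarithm. We avoid this by replacing the random projection with the following step. We write $\langle X,Y\rangle=\operatorname{tr}XY$ for symmetric matrices.

**Lemma 2.6.** *Let $r\ge8$, and let $A_i$ be finitely many symmetric $r\times r$ matrices with $\|A_i\|_F\le1$. Let $\mu_i\ge1$ satisfy $\sum_ie^{-\mu_i^2}\le r^2/32$. Then there is a symmetric $X$ with $I+X\succeq0$, $\operatorname{rank}(I+X)\le3r/4$, and $|\langle X,A_i\rangle|\le11\mu_i/\sqrt r$ for all $i$.*

*Proof.* We may assume there is at least one $A_i$. Define
$$\Phi_i(X)=\cosh\big(\mu_i\sqrt r\langle X,A_i\rangle\big)\,e^{-\mu_i^2(1+9\|X\|_F^2/r)},\qquad\Phi=\sum_i\Phi_i .$$
Consider the symmetric $X$ with $\|X\|_{op}\le1$, $\Phi(X)\le r^2/32$, and $|\langle X,A_i\rangle|\le11\mu_i/\sqrt r$ for all $i$. They form a compact set that contains $0$ and is closed under negation. Choose $X$ in it with the largest Frobenius norm.

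If the $i$-th linear constraint is tight, then $\Phi_i(X)\ge\frac12e^{11\mu_i^2-10\mu_i^2}>1$. So at most $r^2/32$ of these constraints are tight.

Let $W$ be spanned by the eigenvectors of $X$ with eigenvalues in $(-1,1)$, and suppose $\dim W\ge r/2$. Consider the symmetric matrices supported on $W$ that are orthogonal to $X$, to $\nabla\Phi(X)$, and to all tight $A_i$. They form a space of dimension $p\ge r^2/8-r^2/32-2\ge r^2/16$. For $Y$ in this space with $\|Y\|_F=1$,
$$\frac{d^2}{dt^2}\Phi(X+tY)\Big|_{t=0}=\sum_i\mu_i^2\Phi_i(X)\big(r\langle Y,A_i\rangle^2-18/r\big).$$
Summing over an orthonormal basis gives at most $\sum_i\mu_i^2\Phi_i(X)(r-18p/r)<0$. So along some $Y$ the first derivative of $\Phi$ vanishes and the second is negative. For small $t\neq0$, the matrix $X+tY$ is feasible and has larger norm, a contradiction.

Thus more than half the eigenvalues of $X$ are $\pm1$. After possibly negating $X$, at least $r/4$ of them equal $-1$. □

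A *$\rho$-net* is a set $Z\subseteq\mathcal S$ such that every $x$ has some $z\in Z$ with $\|\phi(x)-\phi(z)\|^2\le\rho$.

**Theorem 2.7.** *Let $A,v\ge1$. Suppose that for every $0<\rho\le A$ there is a $\rho$-net of size at most $(A/\rho)^v$. Then there is a deterministic map $F$ of dimension $O\big(v\,(A/\epsilon)^{2v/(v+2)}\big)$ with $|F(x)\cdot F(y)-K(x,y)|\le\epsilon$ for all $x,y\in\mathcal S$.*

*Proof.* Let $k=\lceil Cv(A/\epsilon)^{2v/(v+2)}\rceil$ for a large constant $C$. Put $\rho_j=A4^{-j}$, and choose $\rho_j$-nets $Z_j$ with $|Z_j|\le4^{jv}$. Let $q=O(\log\frac{2A}\epsilon)$ be the first index with $\sqrt{\rho_q}\le\epsilon/4$. Since $2v/(v+2)\ge2/3$, we have $k=\Omega(Cvq)$.

Rounding both arguments to $Z_q$ changes $K$ by at most $\epsilon/2$. It thus suffices to achieve error $\epsilon/2$ on $Z_q$. For $1\le j\le q$, give each point of $Z_j$ a parent in $Z_{j-1}$ within squared distance $\rho_{j-1}$.

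We maintain a map $\psi$ on $Z_0\cup\dots\cup Z_q$, initially $\phi$. A *link of level $j$* is a vector $\psi(z)-\psi(z')$, where $z\in Z_j$ and $z'$ is its parent. Our invariant is that such links have squared length at most $2\rho_{j-1}$. Let $r$ be the dimension of the span of the image of $\psi$. While $r>k$, we perform the following step.

Let $\ell$ be the largest integer with $4^{\ell v}\le r/4$. Then $0\le\ell<q$, because $r\le2\cdot4^{qv}$. Also $\rho_\ell\le16Ar^{-1/v}$. The span $V$ of $\psi(Z_0\cup\dots\cup Z_\ell)$ has dimension at most $r/2$.

We apply Lemma 2.6 in $V^\perp$. For each pair of nonzero links $a,b$ of levels $i,j>\ell$, take the symmetric part of $ab^T/(\|a\|\|b\|)$, compressed to $V^\perp$, with $\mu^2=4v(i+j-2\ell)$. The hypothesis holds because
$$\sum_{i,j>\ell}4^{(i+j)v}e^{-4v(i+j-2\ell)}\le\Big(\frac r4\Big)^2\Big(\sum_{s\ge1}(4e^{-4})^{s}\Big)^2\le\frac{(r/2)^2}{32}.$$
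Extend the resulting $X$ by zero on $V$. For all such links,
$$|a^TXb|\le32\sqrt{v(i+j-2\ell)/r}\ \|a\|\|b\|. \tag{3}$$
Replace $\psi$ by $(I+X)^{1/2}\psi$. The dimension drops to at most $7r/8$.

Links of level at most $\ell$ are unchanged. By (3), the squared length of any other link grows by a factor of at most $1+32\sqrt{2vq/r}$. The values of $r$ decrease geometrically and exceed $k$. So the product of these factors is at most $\exp(O(\sqrt{vq/k}))\le2$, which proves the invariant.

For $z\in Z_q$, the vector $\psi(z)$ is an element of $V$ plus one link of each level above $\ell$. By (3), one step changes a scalar product on $Z_q$ by at most
$$O\big(\rho_\ell\sqrt{v/r}\big)\sum_{s,t\ge1}2^{-s-t}\sqrt{s+t}=O\big(A\sqrt v\,r^{-1/2-1/v}\big).$$
The sum over all steps is $O(A\sqrt v\,k^{-1/2-1/v})=O(\epsilon/\sqrt C)\le\epsilon/2$. □

For example, suppose $K$ has an exact KHF of two-valued functions, and the class $\{h\mapsto h(x):x\in\mathcal S\}$ has VC dimension at most $v$. Haussler [12] bounds its $\rho$-packing number in the metric $\Pr_h[h(x)\ne h(y)]$ by $e(v+1)(2e/\rho)^v$. So Theorem 2.7 applies with an absolute constant $A$.

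### 2.4 Some kernels and their optimal dimensions

We now turn to the kernels of [3]. Here $\epsilon\le1/2$. Unless stated otherwise, constants may depend on $d$ and the bandwidth $\sigma$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log\frac1\epsilon$ whose exponents depend on $d$. The proofs are in the appendix.

**Laplacian kernel.** Let $L(x,y)=e^{-\|x-y\|_1/\sigma}$ on $[0,1]^d$. The exponent $2$ becomes $2/3$ in every fixed dimension.

**Lemma 2.8.** *For $L$, we have $\kappa=\Theta\big(\epsilon^{-2/3}\log^{4(d-1)/3}\frac1\epsilon\big)$.*

**Near-Gaussian and geodesic kernels.** On $[0,1]^d$, with $s=\|x-y\|_2/\sigma$, let $K_{\rm erfc}=\operatorname{erfc}(s)/(2-\operatorname{erfc}(s))$ and $L_2=e^{-s}$. On $\mathbb S^d\subset\mathbb R^{d+1}$, let $K_\theta=1-\theta(x,y)/\pi$, where $\theta$ is the angle. These kernels show that the dependence on $\epsilon$ in Theorem 2.7 is tight.

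**Lemma 2.9.** *For $K_{\rm erfc}$, $L_2$ and $K_\theta$, we have $\kappa=\Theta(\epsilon^{-2d/(d+2)})$, and $k^*(\epsilon,\delta)=\Theta(\kappa)$ for all $0\le\delta\le1/\kappa$. For $K_\theta$, we have $k^*(\epsilon,0)\le Cd\,\epsilon^{-2d/(d+2)}$ with an absolute constant $C$.*

**Jaccard kernel.** Let $K_J(A,B)=|A\cap B|/|A\cup B|$ on the nonempty subsets of a $d$-element universe. Here the gain in the exponent decays only logarithmically with $d$.

**Lemma 2.10.** *For $K_J$, we have $\kappa\le\big\lceil(4/\epsilon)^{2-4/(2+\log_2(d+1))}\big\rceil$.*

**Fast maps and large $\delta$.** For the four geometric kernels, both terms in Theorem 2.5(i) are attained by sparse maps that need no landmarks.

**Lemma 2.11.** *Each of $L$, $L_2$, $K_{\rm erfc}$ and $K_\theta$ has:*

*(a) a deterministic $(\epsilon,0)$-map of dimension $\tilde O(\kappa)$, whose nonzero coordinates are computed in time $\tilde O(\sqrt\kappa)$;*

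*(b) for each $0<\delta<1$, an $(\epsilon,\delta)$-map of dimension $\tilde O(1/\delta)$, whose nonzero coordinates are computed in time $\tilde O(1)$.*

*Both use precomputed tables with $\operatorname{poly}(1/\epsilon)$ entries. Consequently $k^*(\epsilon,\delta)=\tilde\Theta(\min\{\kappa,1/\delta\})$ for all $0\le\delta<1$.*

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[2] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[3] A. Andoni and P. Indyk. Dimension reduction in kernel spaces from locality-sensitive hashing. Manuscript, 2009.

[4] D. Bilyk and M. Lacey. One bit sensing, discrepancy, and Stolarsky principle. arXiv:1511.08452.

[5] K. Cheng, S. Jiang, L. Wei, and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.

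[6] T. Dao, C. De Sa, and C. Ré. Gaussian quadrature for kernel features. *NIPS*, 2017.

[7] R. DeVore and V. Temlyakov. Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.*, 1995.

[8] R. Ghanem and P. Spanos. *Stochastic Finite Elements: A Spectral Approach.* Springer, 1991.

[9] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.

[10] B. Gorodissky and T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174.

[11] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 1991.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[13] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

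[14] D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.

[15] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. *AISTATS*, 2020.

[16] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.

[17] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.

[18] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[19] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

[20] R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

[21] S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556.

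[22] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[23] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[25] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

## A Proofs of the bounds from Section 2.4

*Proof of Lemma 2.8.* The kernel $e^{-|s-t|/\sigma}$ on $[0,1]$ has eigenvalues $\Theta(j^{-2})$, and its normalized eigenfunctions are uniformly bounded sinusoids [8, Chapter 2]. So $L$ has uniformly bounded eigenfunctions and eigenvalues $\Theta((j_1\cdots j_d)^{-2})$. There are $\Theta(t\log^{d-1}t)$ tuples with product at most $t$. Hence the eigenvalues after the $m$ largest sum to $\tau_m=\Theta(m^{-1}\log^{2(d-1)}m)$, for $m\ge2$.

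Truncating the Mercer expansion gives $w_m=O(\tau_m)$. Conversely, for uniformly random $x$, the mean squared distance of $\phi(x)$ from any $m$-dimensional subspace is at least $\tau_m$. Thus $w_m=\Theta(\tau_m)$, and solving $w_m\le\epsilon\sqrt m$ gives the claim. □

*Proof of Lemma 2.9.* We first write the kernels as mixtures of the Gaussians $G_t(x,y)=e^{-t\|x-y\|_2^2}$.

The function $e^{-s}$ is a positive mixture of the functions $e^{-ts^2}$. So is $\operatorname{erfc}(s)=\frac2\pi\int_0^{\pi/2}e^{-s^2/\sin^2\alpha}d\alpha$, and therefore so is $K_{\rm erfc}=\sum_{j\ge1}(\operatorname{erfc}(s)/2)^j$. Both radial kernels thus equal $\int G_t\,d\nu(t)$ for a probability measure $\nu$. As functions of the distance $r\le1$, both satisfy $1-K(r)=\Theta(r)$. We claim that
$$\nu([T,\infty))=\Theta(T^{-1/2})\qquad(T\ge1). \tag{4}$$
The upper bound follows from $(1-e^{-1})\nu([T,\infty))\le1-K(T^{-1/2})$. It implies $\int_{t<T}t\,d\nu=O(\sqrt T)$, and hence $1-K(r)\le\nu([T,\infty))+O(r^2\sqrt T)$. Taking $r$ to be a small constant times $T^{-1/2}$ gives the lower bound.

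On the sphere, let
$$G_t^-(x,y)=\tfrac12\big(G_t(x,y)-G_t(x,-y)\big)=e^{-2t}\sinh(2t\,x\cdot y).$$
If $\psi$ is a feature map for $G_t$, then $\frac12(\psi(x)-\psi(-x))$ is one for $G_t^-$. The modified Bessel function $B(t)=\int_0^\infty e^{-t\cosh s}ds$ satisfies $\int_0^\infty\cosh(tu)B(t)\,dt=\pi/(2\sqrt{1-u^2})$ for $|u|<1$. Integrating in $u$ gives
$$K_\theta=\frac12+\frac{\arcsin(x\cdot y)}\pi=\frac12+\int G_t^-\,d\nu(t),\qquad d\nu=\frac{2e^{2t}B(2t)}{\pi^2t}\,dt .$$
This density is $O(t^{-3/2})$ for all $t>0$ and $\Theta(t^{-3/2})$ for $t\ge1$. So (4) holds here too.

Now choose $2m$ points at mutual distances at least $h=\Theta(m^{-1/d})$, with $h\le1$. On the sphere, choose them in a cap of angular radius $\pi/4$, so that they remain $h$-separated together with their antipodes. For $t\ge C/h^2$ with $C$ large, a packing argument shows that the values of $G_t$ between one point and all the others, including any antipodes, sum to at most $1/2$. By diagonal dominance, the Gram matrix of $G_t$, or of $G_t^-$, dominates $I/4$.

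By (4), all $2m$ eigenvalues of the Gram matrix of $K$ are $\Omega(h)$. The squared distances of these feature vectors from any $m$-dimensional subspace therefore sum to $\Omega(mh)$. So $w_m=\Omega(m^{-1/d})$.

Conversely, $\|\phi(x)-\phi(y)\|^2=O(\|x-y\|_2)$. Hence the hypothesis of Theorem 2.7 holds with $v=d$, and the span of a net gives $w_m=O(m^{-1/d})$. This determines $\kappa$. Theorems 2.5(i) and 2.7 then determine $k^*$.

For $K_\theta$ we have $\|\phi(x)-\phi(y)\|^2=2\theta/\pi\le\|x-y\|_2$. Comparing volumes in a spherical shell shows that, for $\rho\le2$, a $\rho$-separated subset of $\mathbb S^d$ has at most $2(d+1)(1+2/\rho)^d\le(16/\rho)^d$ points. For $\rho\ge2$ a single point is a net. So we may take $A=16$. □

*Proof of Lemma 2.10.* The function $q(A,B)=|A\cap B|/(|A|+|B|)$ is a kernel, since $1/(a+b)=\int_0^\infty e^{-ta}e^{-tb}dt$. Its diagonal is $1/2$, and $K_J=\sum_{j\ge1}q^j$.

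As functions of $A$, the terms with $j\le\ell$ lie in the span of the functions $\mathbf 1[|A|=a]\,\mathbf 1[U\subseteq A]$ with $1\le a\le d$ and $|U|\le\ell$. Their sum therefore has rank at most $(d+1)^{\ell+1}$. The remaining terms form a kernel with diagonal $2^{-\ell}$. Hence $w_m\le4m^{-1/\log_2(d+1)}$ for all $m$, and the claim follows. □

*Proof of Lemma 2.11.* We first construct a map $\Psi$ with $\tilde O(1)$ nonzero coordinates and error at most $\epsilon/3$. It uses local expansions of Gaussians, in the spirit of [11].

*Discretizing the mixture.* Let $\eta=c\epsilon$ for a small constant $c$, and take $\nu$ from the proof of Lemma 2.9. Discard the range $t>\eta^{-2}$. For the radial kernels, move the mass of $t<\eta^2$ to $t=0$. On the sphere discard that range, using $|G_t^-|\le2t$. These changes cost $O(\eta)$.

Split the remaining range into $O(\log\frac1\epsilon)$ blocks, each contained in an interval $[a,2a]$. For $u\ge0$, the function $t\mapsto e^{-tu}$ is bounded by $1$ on the complex disc $|t-3a/2|\le3a/2$. On the block it is therefore within $O(3^{-p})$ of a polynomial of degree less than $p$. By Gaussian quadrature, we may replace $\nu$ on the block by at most $p$ positive atoms with the same moments of order less than $p$. The total mass is $O(1/\eta)$, so $p=O(\log\frac1\epsilon)$ keeps the error $O(\eta)$.

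For $L$, multiply $d$ such approximations of the one-dimensional kernel. In all four cases we obtain a positive combination of $\tilde O(1)$ terms. Each term is a product $\prod_ie^{-t_i(x_i-y_i)^2}$, or a kernel $G_t^-$, or a constant.

Define the *size* $M$ of a term to be $\prod_i(1+\sqrt{t_i})$, $(1+\sqrt t)^d$, or $1$, respectively. Let $\beta=1$ for $L$ and $\beta=1/d$ otherwise. By (4), every term of size $M\ge2^d$ has weight $O(M^{-\beta})$.

*Features for one Gaussian.* For $j\in\mathbb Z$, let $\psi_j(s)=(2\tau/\sqrt\pi)^{1/2}e^{-2(s-j\tau)^2}$, where $0<\tau\le1$. By Poisson summation,
$$\sum_j\psi_j(s)\psi_j(s')=e^{-(s-s')^2}\big(1+O(e^{-\pi^2/(4\tau^2)})\big).$$
Take $1/\tau=C\sqrt{\log(1/\epsilon)}$ for a large constant $C$, and keep only the indices with $|s-j\tau|\le1/\tau$. This leaves $O(\log\frac1\epsilon)$ nonzero coordinates, and the error is below any prescribed power of $\epsilon$.

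Substitute $s=\sqrt{t_i}\,x_i$ and take tensor products, antisymmetrizing on the sphere. A term of size $M$ then has $\tilde O(1)$ nonzero coordinates at each point. It uses $\tilde O(M)$ coordinates over all of $\mathcal S$, because the rescaled domain is covered by $O(M)$ unit balls. Multiplying by the square roots of the weights and concatenating gives $\Psi$.

*Part (b).* Let $s=\tilde O(1)$ bound the number of nonzero coordinates of $\Psi(x)$. As in feature hashing [25], add each coordinate to one of $\lceil2s^2/\delta\rceil$ buckets, chosen at random. With probability at least $1-\delta$, the at most $2s$ coordinates used by $x$ or $y$ land in distinct buckets. The scalar product is then unchanged.

*Part (a).* Let $m=2^d\epsilon^{-2/(1+2\beta)}=O(\kappa)$. Keep the $\tilde O(m)$ coordinates of the terms of size at most $m$. The rest of $\Psi(x)$ has squared norm $\tilde O(m^{-\beta})=\tilde O(\epsilon\sqrt m)$.

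Apply to this remainder the sparse transform of Kane and Nelson [14]. For distortion $\gamma$ and failure probability $\delta_0$, it has $O(\gamma^{-2}\log\frac1{\delta_0})$ rows and $O(\gamma^{-1}\log\frac1{\delta_0})$ nonzero entries per column. By polarization, a choice of $\gamma^{-1}=\tilde O(\sqrt m)$ gives error at most $\epsilon/3$ on any fixed pair, with probability $1-O(\delta_0)$.

All four kernels are Lipschitz, so we may first round the input to a grid of $\operatorname{poly}(1/\epsilon)$ points, renormalizing on the sphere, at a cost of $\epsilon/3$. Take $\delta_0$ to be a sufficiently high power of $\epsilon$. By a union bound, some outcome of the transform succeeds on all pairs of grid points, and we fix that outcome. The dimension is $\tilde O(m)$ and the time is $\tilde O(\sqrt m)$.

The final claim follows from (a), (b) and Theorem 2.5(i). □
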